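\documentclass{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\gain}{gain}

\title{How Much Can Be Gained Beyond Data Reweighting?\\ An Efficiency Bound for Many Weak Moment Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators for conditional moment restrictions are usually judged against Chamberlain's efficiency bound. That bound charges nothing for learning the optimal instrument, so it cannot rank estimators when the sample is too small to learn it. We determine the efficiency bound in this regime for moment functions that are linear in a finite-dimensional parameter. The attainable information equals the classical information minus the squared error of predicting the first stage, for the best predictor and the worst first stage. The class of first stages needs no convexity, symmetry or entropy condition, and the errors may be heteroskedastic. The bound is sharp up to an arbitrarily small relative change in the sample size. For unstructured first stages it equals the many weak moment variance of generalized empirical likelihood, so data reweighting is then minimax optimal. For kernel classes of Sobolev type we compute the bound and an optimal spectral filter, and the gain over reweighting can be arbitrarily large.
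\end{abstract}

\section{Introduction}
Instrumental variable regression and related problems in causal inference identify a parameter through a conditional moment restriction (CMR). The standard estimators are the generalized method of moments (GMM) and generalized empirical likelihood (GEL). \citet{kmm} observed that these estimators only reweight the sample. They proposed the kernel method of moments (KMM), which admits distributions with other supports, in order to obtain better estimates from small samples.

Their theoretical benchmark is the bound of \citet{cham87}. It cannot express such an improvement, because classical estimators already attain it. When the distribution is fixed and the sample grows, the optimal instrument is eventually learned at no first-order cost. The question behind KMM concerns a different regime. \emph{What is the best accuracy of any estimator when the sample is too small to learn the optimal instrument, and when does reweighting attain it?}

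The usual description of this regime is many weak moment asymptotics \citep{bekker,chao,nw}. The variances of many estimators are known there. The optimality results that we know of rely on rotation invariance, on independent and identically distributed first-stage coefficients, or on a restricted family of estimators. They do not cover a general class of instrument functions, such as a ball in a reproducing kernel Hilbert space (RKHS).

We answer the question for an arbitrary class. Suppose that the parameter is scalar and that every first stage in the class has classical information $I$. We show that
\begin{equation}\label{eq:headline}
\text{minimax variance}\ \approx\ \frac{1}{I-\mathcal R},
\end{equation}
where $\mathcal R$ is the minimax risk of predicting the first stage in an explicit Gaussian problem. The classical bound is the case $\mathcal R=o(I)$. The formula remains valid when prediction error uses up almost all of the information, as long as $I-\mathcal R$ grows faster than $\log^2 I$.

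\paragraph{Contributions}
\begin{enumerate}
\item We define the attainable information of a class of first stages. In the normal model it gives a finite-sample lower bound for all estimators (Theorem~\ref{th:lower}).
\item We construct an asymptotically normal estimator that attains this information, with no restriction on the number of moments (Theorem~\ref{th:upper}).
\item We transfer both results to CMR with non-Gaussian errors and unknown heteroskedasticity. This gives our main result, the precise form of \eqref{eq:headline} (Theorem~\ref{th:main}).
\item We show that the variance of \citet{nw} is the minimax bound for unstructured first stages, and we find the sharp bound for kernel classes (Corollaries~\ref{cor:free} and~\ref{cor:rkhs}).
\end{enumerate}
Section~\ref{sec:background} sets up the problem. Section~\ref{sec:main} presents the bound and the estimator, and Section~\ref{sec:examples} evaluates the bound. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:conclusion} lists what remains open. The proofs are in Appendix~\ref{sec:proofs}.

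\section{Background}\label{sec:background}
\paragraph{Conditional Moment Restrictions}
We observe $n$ independent copies of $(X,Z)$, where $X=(Y,T)\in\R^{1+p}$ and
\begin{equation}\label{eq:cmr}
E[Y-T^\top\theta\mid Z]=0,\qquad E[T\mid Z]=n^{-1/2}\pi^\top\phi(Z).
\end{equation}
Here $\phi(Z)\in\R^m$ is a known feature vector. The \emph{first stage} $\pi\in\R^{m\times p}$ is unknown and lies in a class $\Pi$. The target is $\gamma=c^\top\theta$ for a given unit vector $c$. The dimension $p$ is fixed, while $m$, $\Pi$ and the distribution may change with $n$. Put
\begin{equation}\label{eq:omega}
\Sigma(Z)=\Var(X\mid Z),\qquad \Omega=\big(E[\Sigma(Z)^{-1}\otimes\phi(Z)\phi(Z)^\top]\big)^{-1}.
\end{equation}

\paragraph{The Normal Model}
Generalized least squares regression of $X$ on $\phi(Z)$, scaled by $\sqrt n$, leads to an observation
\begin{equation}\label{eq:normal}
(y,G)\sim N\big((\pi\theta,\pi),\Omega\big),\qquad y\in\R^m,\quad G\in\R^{m\times p},
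\end{equation}
with known $\Omega$. Covariances of matrices always refer to their vectorizations. This model is exact for a fixed design and Gaussian errors of known covariance. One can then take $m=n$, so that $\Pi$ consists of the values of any function class at the design points. The model also describes the sample mean of $m$ Gaussian unconditional moments that are linear in $\theta$.

For $b\in\R^p$ define, following \citet{moreira} and \citet{kleibergen},
\[
g_b=y-Gb,\quad V_b=\Var(g_b),\quad \Gamma_b=\Cov(G,g_b)V_b^{-1},\quad D_b=G-\Gamma_bg_b,\quad \Lambda_b=\Var(D_b).
\]
We regard $\Gamma_b$ as a linear map from $\R^m$ to $\R^{m\times p}$. The moments $g_b$ and the orthogonalized Jacobian $D_b$ are independent for every $b$, and
\begin{equation}\label{eq:means}
E[g_b]=\pi(\theta-b),\qquad E[D_b]=A_{b,\theta}\pi:=\pi-\Gamma_b\big(\pi(\theta-b)\big).
\end{equation}
The classical information is $\pi^\top V_\theta^{-1}\pi$. It equals $n$ times Chamberlain's information when $\Sigma$ is constant, and also when $Z$ is discrete and $\phi$ spans all functions of $Z$.

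\paragraph{Reweighting Estimators}
Let $p=1$ and $I=\pi^\top V_\theta^{-1}\pi$. Under regularity conditions that include $m=O(I)$, \citet{nw} showed that GEL estimators based on $m$ moments with reduced-form covariance $\Omega$ have asymptotic variance
\begin{equation}\label{eq:nw}
\frac{I+w}{I^2},\qquad w=\tr(V_\theta^{-1}\Lambda_\theta).
\end{equation}
This exceeds $1/I$ at first order when $m$ is comparable to $I$.

\paragraph{Conventions}
We write $\|x\|_W^2=x^\top Wx$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Fix a constant $C_0$. The parameter set $\Theta$ is compact and lies in the ball of radius $C_0$, and the eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$. Classes of first stages are nonempty compact subsets of $\{\|\pi\|\le B\}$, where $B\ge2$ may grow. Estimators may be randomized.

\section{The Efficiency Bound}\label{sec:main}
\subsection{Attainable Information}
A \emph{learner} is a measurable map $\delta:\R^{m\times p}\to\R^m$. Given a direction $v\in\R^p$, it tries to predict $\pi v$ from $D\sim N(\pi,\Lambda_\theta)$.

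\begin{definition}[Attainable Information]
The gain of a learner is
\[
\gain(\delta,\pi)=\|\pi v\|^2_{V_\theta^{-1}}-E\|\delta(D)-\pi v\|^2_{V_\theta^{-1}}.
\]
The attainable information and the associated variance bound are
\[
J(v;\Pi,\theta)=\sup_\delta\inf_{\pi\in\Pi}\gain(\delta,\pi),\qquad
\Xi(\Pi,\theta)=\sup_{\|v\|=1}\frac{(c^\top v)^2}{J(v;\Pi,\theta)}.
\]
We write $J_\tau$ and $\Xi_\tau$ when $\Omega$ is replaced by $\tau\Omega$, which corresponds to dividing the sample size by $\tau$.
\end{definition}
In the setting of \eqref{eq:headline} we have $J=I-\mathcal R$. The attainable information also has a dual form.

\begin{theorem}[Duality]\label{th:duality}
With the minimum taken over all priors $\nu$ on $\Pi$,
\[
J(v;\Pi,\theta)=\min_\nu E_\nu\big\|E_\nu[\pi v\mid D]\big\|^2_{V_\theta^{-1}}.
\]
The posterior mean of $\pi v$ under a minimizing prior is an optimal learner.
\end{theorem}

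\subsection{Lower Bound}
As in classical efficiency theory, the nuisance parameter must be allowed to move slightly with $\theta$. A first stage that is known exactly carries information about $\theta$ beyond the moment restriction, and then even Chamberlain's bound can be beaten. The required motion is explicit. Fix $\theta_0$ and define $L_\theta\pi=\pi_1$, where
\begin{equation}\label{eq:transport}
\frac{d}{ds}\pi_s=\Gamma_{\theta_0+s(\theta-\theta_0)}\big(\pi_s(\theta-\theta_0)\big),\qquad \pi_0=\pi.
\end{equation}
The linear map $L_\theta$ is within $O(\|\theta-\theta_0\|)$ of the identity in operator norm. For $p=1$ and constant $\Sigma$ it is multiplication by a scalar.

\begin{theorem}[Lower Bound]\label{th:lower}
For every $\eps\in(0,1)$ there is $h_0>0$, depending only on $\eps,C_0,p$, with the following property. For every unit vector $v$, every $0<h\le h_0$ and every estimator $\hat\gamma$ in the normal model,
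\[
\sup_{\substack{\theta=\theta_0+sv,\ |s|\le h\\ \pi\in L_\theta\Pi}}E_{\theta,\pi}(\hat\gamma-\gamma)^2\ \ge\ \frac{(c^\top v)^2}{J_{1-\eps}(v;\Pi,\theta_0)+10/h^2}.
\]
\end{theorem}

\subsection{An Efficient Estimator}\label{sec:estimator}
A \emph{model} is a set $\{(\theta,\pi):\theta\in\Theta,\ \pi\in\Pi_\theta\}$ in which the Hausdorff distance between $\Pi_\theta$ and $\Pi_{\theta'}$ is at most $C_0B\|\theta-\theta'\|$. The main cases are a fixed class $\Pi_\theta=\Pi$ and, after enlarging the constants, $\Pi_\theta=L_\theta\Pi$.

It is natural to use $\delta(D_\theta)$ as an instrument. There are two obstacles. First, the gain is only an expectation, and for a general class it may come from rare events. Second, $\theta$ is unknown, and a small subsample may be too noisy to give even a consistent pilot estimate. We handle both by producing a list of instruments from nearly all of the data. The small remainder is used only to choose from the list.

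Fix $\eps\in(0,1)$ and let
\[
J_*=\inf_{\theta\in\Theta}\ \min_{\|v\|=1}J_{1+\eps}(v;\Pi_\theta,\theta).
\]
Let $\mathcal T\subseteq\Theta$ and $\mathcal V$ be minimal $B^{-3}$-nets of $\Theta$ and of the unit sphere. The constants $r_0$ and $K$ below depend only on $\eps,C_0,p$ and are fixed in the proof. All added noise is independent, centered and Gaussian.

\begin{enumerate}
\item \textbf{Split.} Draw $\zeta\sim N(0,\Omega)$. Set $(y',G')=(y,G)+\frac{\sqrt\eps}{2}\zeta$ and $(y'',G'')=(y,G)-\frac{2}{\sqrt\eps}\zeta$. These are independent, with covariances $(1+\eps/4)\Omega$ and $(1+4/\eps)\Omega$. Primes on $g_b$ and $D_b$ indicate which copy is used.

\item \textbf{List.} For a base point $b$, build a list $\mathcal U_b$ by doing the following for each $v\in\mathcal V$ and each $t\in\mathcal T$ with $\|t-b\|\le r_0$.
\begin{itemize}
\item Add noise to $A_{b,t}^{-1}D_b'$ so that its covariance becomes $(1+3\eps/8)\Lambda_t$.
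\item Make $\lceil B^K\rceil$ copies of the result, each with further noise of covariance $\eps\Lambda_t/8$.
\item Apply the optimal learner for $J_{1+\eps/2}(v;\Pi_t,t)$ to each copy. For each output $\delta$, add $u=W\delta/\|\delta\|_W$ to the list, where $W=((1+\eps/2)V_t)^{-1}$ and $0/0=0$.
\end{itemize}

\item \textbf{Locate.} Let $\tilde\theta$ minimize $\max_u|u^\top g''_b|$ over $b\in\Theta$, where $u$ ranges over $\bigcup_{t\in\mathcal T}\mathcal U_t$. Let $\hat b$ be the point nearest to $\tilde\theta$ in a cubic grid of spacing $J_*^{-1/4}$ with a uniformly random shift.

\item \textbf{Correct.} Find the largest $\ell\ge0$ such that $(G'')^\top u=\ell c$ for some $u$ in the convex hull of $\pm\,\mathcal U_{\hat b}$. With this $u$, return
\[
\hat\gamma=c^\top\hat b+\frac{u^\top g'_{\hat b}+\zeta_0}{\ell},\qquad \hat\sigma=\frac1\ell.
\]
The noise $\zeta_0$ has variance $1-(1+\eps/4)u^\top V_{\hat b}u\ge0$. It only serves to make $\hat\sigma$ an exact standard error instead of a conservative one. If $\ell=0$, return any value.
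\end{enumerate}

\begin{theorem}[Attainability]\label{th:upper}
In the normal model, along every sequence of models and parameters with $J_*/\log^2B\to\infty$,
\begin{equation}\label{eq:attain}
\frac{\hat\gamma-\gamma}{\hat\sigma}\overset{d}{\to}N(0,1)
\qquad\text{and}\qquad
P\big(\hat\sigma^2\le\Xi_{1+\eps}(\Pi_\theta,\theta)\big)\to1 .
\end{equation}
No condition on $m$ is needed.
\end{theorem}

\begin{remark}
The proof only needs the lists to have size polynomial in $B$ and to contain good instruments. One can therefore pool the lists of polynomially many models with common $\Theta$ and $B$, and use the smallest $J_*$. If it satisfies the growth condition, the pooled estimator attains the best bound among the models that contain the truth.
\end{remark}

\subsection{Asymptotic Properties for Conditional Moment Restrictions}
We return to \eqref{eq:cmr} and make the following assumptions.
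\begin{enumerate}
\item[a)] $\|\phi(Z)\|^2\le C_0m$, and the eigenvalues of $E[\phi\phi^\top]$ and $\Sigma(Z)$ lie in $[1/C_0,C_0]$.
\item[b)] $E[\|X\|^4\mid Z]\le C_1$, where the constant $C_1$ is large enough to admit Gaussian errors.
\item[c)] $m^3/n\to0$ and $mB^2/n\to0$.
\item[d)] From any fixed fraction of the sample one can compute $\hat\Sigma$ with $\sup_z\|\hat\Sigma(z)-\Sigma(z)\|\overset{p}{\to}0$.
\end{enumerate}
Assumption d) requires no rate. Sample covariances satisfy it if $\Sigma$ is constant, or if $Z$ takes $m$ values with probabilities of order $1/m$.

\begin{theorem}[Asymptotic Normality]\label{th:cmr}
Given a model and $\eps\in(0,1)$, there is an estimator that satisfies \eqref{eq:attain} along every sequence of laws obeying \eqref{eq:cmr}, a)--d) and $J_*/\log^2B\to\infty$. It does not require knowledge of $\Sigma$, of the law of $Z$ or of the error law. The conclusion persists if $E[X\mid Z]$ deviates from \eqref{eq:cmr} by $o(n^{-1/2})$ in $L^2$.
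\end{theorem}

Our main result states that the upper and lower bounds meet on the same set of laws.

\begin{theorem}[Efficiency]\label{th:main}
Fix $\eps\in(0,1)$. For each $n$ take $\theta_0$, a class $\Pi$, a law of $Z$ and a function $\Sigma$ satisfying a) and c). Put $\underline J=\min_{\|v\|=1}J_{1+\eps}(v;\Pi,\theta_0)$, and suppose that
\[
\underline J/\log^2B\to\infty,\qquad r\to0,\qquad r^2\underline J\to\infty .
\]
If $p>1$, suppose also that $r^2B^2=o(\underline J)$. Let $\mathcal P_n$ consist of all laws with this law of $Z$ and this $\Sigma$ that satisfy b) and \eqref{eq:cmr} with $\|\theta-\theta_0\|\le r$ and $\pi\in L_\theta\Pi$.
\begin{enumerate}
\item[(i)] Every sequence of estimators satisfies
\[
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal P_n}E_P\min\left\{\frac{(\hat\gamma-\gamma)^2}{\Xi_{1-\eps}(\Pi,\theta_0)},M\right\}\ge1 .
\]
\item[(ii)] There is an estimator such that, uniformly over $\mathcal P_n$,
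\[
(\hat\gamma-\gamma)/\hat\sigma\overset{d}{\to}N(0,1)\qquad\text{and}\qquad P\big(\hat\sigma^2\le\Xi_{1+\eps}(\Pi,\theta_0)\big)\to1 .
\]
\end{enumerate}
Both statements also hold in the normal model, for arbitrary $m$.
\end{theorem}
For $p>1$ a suitable $r$ exists whenever $B=o(\underline J)$. This includes the standard many weak moment regime, in which $B^2$ and $\underline J$ have the same order. We keep the factors $1\pm\eps$ because we assume no uniform continuity of $\Xi_\tau$ in $\tau$. In the two corollaries below they have a negligible effect.

The estimator extends to nonlinear moment functions by linearization.

\begin{corollary}[Nonlinear Moment Functions]\label{cor:nonlinear}
Let $\psi(b)$ be a real-valued moment function with $E[\psi(\theta)\mid Z]=0$. Suppose that, uniformly for $b$ in a fixed neighborhood of $\theta$, the vector $X_b=(\psi(b),-\nabla\psi(b))$ satisfies a)--d), has its first stage in $\Pi$, and has a conditional covariance that is $C_0$-Lipschitz in $b$. Suppose also that
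\[
\sqrt n\,\big\|E[\psi(b)+\nabla\psi(b)^\top(\theta-b)\mid Z]\big\|_{L^2}\le H\|\theta-b\|^2,
\]
and that a pilot estimator has error $O_p(r)$ for a known $r\to0$ with $Hr^2\to0$. Compute $\Omega$ from $X_\theta$. If $\min_{\|v\|=1}J_{1+\eps}(v;\Pi,0)/\log^2B\to\infty$, then some estimator satisfies \eqref{eq:attain} with the bound $\Xi_{1+\eps}(\Pi,0)$.
\end{corollary}

\section{Explicit Bounds}\label{sec:examples}
Let $p=1$, $c=1$ and $I\ge2$. In this section the class is fixed and does not move with $\theta$. We say that \emph{the minimax variance is $1/J_0$} if, for every $\eps$ and every $r\to0$ with $r^2J_0\to\infty$, both conclusions of Theorem~\ref{th:main} hold with $\Pi$ in place of $L_\theta\Pi$ and $(1\pm\eps)/J_0$ in place of $\Xi_{1\pm\eps}$. The results apply to the normal model and, under a)--c), to the CMR model.

\paragraph{Unstructured First Stages}
We first assume nothing about the first stage except its strength.
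\begin{corollary}[Optimality of Reweighting]\label{cor:free}
Let $\Pi=\{\pi:I\le\pi^\top V_{\theta_0}^{-1}\pi\le2I\}$, $w=\tr(V_{\theta_0}^{-1}\Lambda_{\theta_0})$ and
\[
J_0=\frac{I^2}{I+w}.
\]
If $m\to\infty$ and $J_0/\log^2I\to\infty$, then the minimax variance is $1/J_0$.
\end{corollary}
This is the variance \eqref{eq:nw}, and $\Omega$ need not have a Kronecker structure. Wherever \eqref{eq:nw} applies, GEL is therefore asymptotically minimax among all estimators. In particular, admitting distributions with other supports cannot lower the worst-case variance over this class.

\paragraph{Kernel Classes}
Let $\Sigma$ be constant and let the features be orthonormal eigenfunctions of a kernel with eigenvalues $j^{-2a}$, for a fixed $a>0$. Normalize so that $V_{\theta_0}=\Id$, and write $\Lambda_{\theta_0}=\lambda\,\Id$.

\begin{corollary}[Sharp Bound for an RKHS Ball]\label{cor:rkhs}
Let $\Pi=\{\pi:I\le\|\pi\|^2\le2I,\ \sum_jj^{2a}\pi_j^2\le R^2\}$, $d=(R^2/I)^{1/(2a)}$ and
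\begin{equation}\label{eq:program}
J_0=\min\Big\{\sum_{j=1}^m\frac{x_j^2}{x_j+\lambda}\ :\ x\ge0,\ \sum_jx_j\ge I,\ \sum_jj^{2a}x_j\le R^2\Big\}.
\end{equation}
If $d\to\infty$, $d\le m$ and $J_0/\log^2I\to\infty$, then the minimax variance is $1/J_0$, and $J_0\asymp I^2/(I+d)$. The learner $\delta(D)_j=q_jD_j$ has gain at least $J_0$ on $\Pi$, where
\[
q_j=1-\sqrt{1-(\kappa_1-\kappa_2j^{2a})_+}
\]
and $\kappa_1,\kappa_2\ge0$ are the Lagrange multipliers of \eqref{eq:program}.
\end{corollary}
For $\kappa_1=1$ this is the estimation filter of \citet{pinsker}. For small $\kappa_1$ it is approximately proportional to the testing filter of \citet{ermakov}. If $d=o(I)$, then $J_0\sim I$, as one sees by keeping the first $\sqrt{dI}$ coordinates. The variance \eqref{eq:nw} is then too large by the factor $1+\lambda m/I$, which can be any constant greater than one.

\paragraph{Sparse First Stages}
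Nonlinear learners are covered in the same way. With the same normalization, let $\Pi$ consist of the vectors with at most $k=o(m)$ nonzero entries and $I\le\|\pi\|^2\le2I$. The minimax prediction risk over $k$-sparse vectors is $(2+o(1))\lambda k\log(m/k)$ \citep{donoho}. Hence
\[
J\ge I-(2+o(1))\lambda k\log(m/k).
\]
For $k=m^{3/4}$ and $I=3\lambda k\log(m/k)$, Theorem~\ref{th:upper} gives a variance of order $1/I$. The unstructured bound is larger by a factor of order $m^{1/4}/\log m$.

\section{Related Work}\label{sec:related}
Chamberlain's bound is attained by nonparametric optimal instruments \citep{newey90}, by sparse first stages with enough signal \citep{belloni}, and by kernel methods \citep{bennett}. \citet{carrasco} studies spectral regularization with many instruments. In these results, learning the instrument has no first-order cost. We take our question from \citet{kmm}, but our proofs do not use their theorems.

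The closest optimality results for many instruments concern homoskedastic linear models without structure in the first stage. They include the random effects approach of \citet{chamimbens}, the minimax analysis of \citet{cham07}, the optimal invariant procedures of \citet{chioda}, and the efficiency comparisons of \citet{hahn}, \citet{anderson} and \citet{kolesar}. The homoskedastic case of Corollary~\ref{cor:free} is essentially known from this literature. For heteroskedastic models, \citet{nw} and \citet{hausman} compare particular estimators, and \citet{mikusheva} identify $I/\sqrt m\to\infty$ as the condition for consistency. \citet{andrews} study Bayes rules for weak GMM and motivate priors with covariance proportional to that of the noise. A prior of this type appears in our proof of Corollary~\ref{cor:free}. \citet{vdl} develop an efficiency theory for regular estimators of functionals in nonparametric models with many discrete instruments. To our knowledge, no earlier result gives a sharp bound for a general class of first stages.

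Two earlier ideas anticipate the form of the bound. For independent incidental parameters with a common law, the efficient score weights the conditional score by a posterior mean \citep{lindsay,bickel}. Our lower bound uses this calculation with an arbitrary joint prior. In regular semiparametric problems, a nonparametric minimax risk can appear as the second-order term \citep{dalalyan}, which agrees in form with expanding \eqref{eq:headline} for small $\mathcal R/I$.

The main new step is attainability for an arbitrary class. It combines Gaussian data splitting \citep{tian}, Le Cam's discretization of a pilot estimator, and reverse hypercontractivity \citep{borell,mossel}.

\section{Conclusion}\label{sec:conclusion}
With many weak moments, efficient estimation of the parameter reduces to prediction of the first stage. Reweighting is minimax when nothing is known about the direction of the first stage. Any further gain in worst-case information equals the reduction in prediction error that the class permits.

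Several questions remain open. We prove the lower bound only for moment functions that are linear in the parameter. For non-Gaussian errors we need $m^3=o(n)$. We do not treat attainable information of order $\log^2B$ or less. Finally, our estimator is randomized and calls the learner a large polynomial number of times. It establishes the bound, and simpler estimators should be sought for particular classes.

\begin{thebibliography}{99}\small
\bibitem[Anderson et~al.(2010)]{anderson} T.~W. Anderson, N.~Kunitomo, and Y.~Matsushita. On the asymptotic optimality of the LIML estimator with possibly many instruments. \emph{Journal of Econometrics}, 157, 2010.
\bibitem[Andrews and Mikusheva(2022)]{andrews} I.~Andrews and A.~Mikusheva. Optimal decision rules for weak GMM. \emph{Econometrica}, 90, 2022.
\bibitem[Bekker(1994)]{bekker} P.~A. Bekker. Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica}, 62, 1994.
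\bibitem[Belloni et~al.(2012)]{belloni} A.~Belloni, D.~Chen, V.~Chernozhukov, and C.~Hansen. Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica}, 80, 2012.
\bibitem[Bennett and Kallus(2023)]{bennett} A.~Bennett and N.~Kallus. The variational method of moments. \emph{Journal of the Royal Statistical Society B}, 85, 2023.
\bibitem[Bickel and Ritov(1987)]{bickel} P.~J. Bickel and Y.~Ritov. Efficient estimation in the errors in variables model. \emph{Annals of Statistics}, 15, 1987.
\bibitem[Borell(1982)]{borell} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Mathematische Zeitschrift}, 180, 1982.
\bibitem[Carrasco(2012)]{carrasco} M.~Carrasco. A regularization approach to the many instruments problem. \emph{Journal of Econometrics}, 170, 2012.
\bibitem[Chamberlain(1987)]{cham87} G.~Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics}, 34, 1987.
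\bibitem[Chamberlain(2007)]{cham07} G.~Chamberlain. Decision theory applied to an instrumental variables model. \emph{Econometrica}, 75, 2007.
\bibitem[Chamberlain and Imbens(2004)]{chamimbens} G.~Chamberlain and G.~Imbens. Random effects estimators with many instrumental variables. \emph{Econometrica}, 72, 2004.
\bibitem[Chao and Swanson(2005)]{chao} J.~C. Chao and N.~R. Swanson. Consistent estimation with a large number of weak instruments. \emph{Econometrica}, 73, 2005.
\bibitem[Chioda and Jansson(2009)]{chioda} L.~Chioda and M.~Jansson. Optimal invariant inference when the number of instruments is large. \emph{Econometric Theory}, 25, 2009.
\bibitem[Dalalyan et~al.(2006)]{dalalyan} A.~S. Dalalyan, G.~K. Golubev, and A.~B. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Annals of Statistics}, 34, 2006.
\bibitem[Donoho et~al.(1992)]{donoho} D.~L. Donoho, I.~M. Johnstone, J.~C. Hoch, and A.~S. Stern. Maximum entropy and the nearly black object. \emph{Journal of the Royal Statistical Society B}, 54, 1992.
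\bibitem[Ermakov(1991)]{ermakov} M.~S. Ermakov. Minimax detection of a signal in a Gaussian white noise. \emph{Theory of Probability and Its Applications}, 35, 1991.
\bibitem[Gill and Levit(1995)]{gill} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.
\bibitem[Hahn(2002)]{hahn} J.~Hahn. Optimal inference with many instruments. \emph{Econometric Theory}, 18, 2002.
\bibitem[Hausman et~al.(2012)]{hausman} J.~A. Hausman, W.~K. Newey, T.~Woutersen, J.~C. Chao, and N.~R. Swanson. Instrumental variable estimation with heteroskedasticity and many instruments. \emph{Quantitative Economics}, 3, 2012.
\bibitem[Kleibergen(2005)]{kleibergen} F.~Kleibergen. Testing parameters in GMM without assuming that they are identified. \emph{Econometrica}, 73, 2005.
\bibitem[Koles\'ar(2018)]{kolesar} M.~Koles\'ar. Minimum distance approach to inference with many instruments. \emph{Journal of Econometrics}, 204, 2018.
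\bibitem[Kremer et~al.(2023)]{kmm} H.~Kremer, Y.~Nemmour, B.~Sch\"olkopf, and J.-J. Zhu. Estimation beyond data reweighting: Kernel method of moments. arXiv:2305.10898, 2023.
\bibitem[Lindsay(1985)]{lindsay} B.~G. Lindsay. Using empirical partially Bayes inference for increased efficiency. \emph{Annals of Statistics}, 13, 1985.
\bibitem[Mikusheva and Sun(2022)]{mikusheva} A.~Mikusheva and L.~Sun. Inference with many weak instruments. \emph{Review of Economic Studies}, 89, 2022.
\bibitem[Moreira(2003)]{moreira} M.~J. Moreira. A conditional likelihood ratio test for structural models. \emph{Econometrica}, 71, 2003.
\bibitem[Mossel et~al.(2006)]{mossel} E.~Mossel, R.~O'Donnell, O.~Regev, J.~E. Steif, and B.~Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami--Beckner inequality. \emph{Israel Journal of Mathematics}, 154, 2006.
\bibitem[Newey(1990)]{newey90} W.~K. Newey. Efficient instrumental variables estimation of nonlinear models. \emph{Econometrica}, 58, 1990.
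\bibitem[Newey and Windmeijer(2009)]{nw} W.~K. Newey and F.~Windmeijer. Generalized method of moments with many weak moment conditions. \emph{Econometrica}, 77, 2009.
\bibitem[Pinsker(1980)]{pinsker} M.~S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Problems of Information Transmission}, 16, 1980.
\bibitem[Tian and Taylor(2018)]{tian} X.~Tian and J.~Taylor. Selective inference with a randomized response. \emph{Annals of Statistics}, 46, 2018.
\bibitem[van~der Laan et~al.(2025)]{vdl} L.~van~der Laan, N.~Kallus, and A.~Bibaut. Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729, 2025.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}
\subsection{Preliminaries}
The letter $C$ denotes constants that depend only on $C_0,C_1,p,\eps$, and never on $m$ or $B$. We abbreviate ``with probability approaching one'' to w.p.a.1.

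The map $(y,G)\mapsto(g_b,G)$ and its inverse are bounded and affine in $b$. Hence $V_b$, $\Lambda_b$, their inverses and $\Gamma_b$ are bounded and Lipschitz in operator norm for $b$ in bounded sets. By Gronwall's inequality the same holds for $L_\theta$. Both $V_b$ and $\Lambda_b=\min_\Gamma\Var(G-\Gamma g_b)$ increase with $\Omega$ in the positive semidefinite order. Multiplying $\Omega$ by a scalar does not change $\Gamma_b$ or $L_\theta$.

We use two published results.
\begin{itemize}
\item \emph{The van Trees inequality} \citep{gill}. If a smooth family of densities indexed by $s\in[-h,h]$ has Fisher information at most $F$, then every estimator of $s$ has maximal mean squared error at least $1/(F+10/h^2)$. This follows with the squared cosine prior.
\item \emph{Reverse hypercontractivity} \citep{borell,mossel}. Let $N,N'$ be jointly Gaussian standard vectors with $\Cov(N,N')=\rho\,\Id$ and $0\le\rho<1$. Then, for measurable sets $S,S'$,
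\begin{equation}\label{eq:reverse}
P(N\in S,\ N'\in S')\ge\big(P(N\in S)\,P(N'\in S')\big)^{1/(1-\rho)}.
\end{equation}
\end{itemize}

\subsection{Proof of Theorem~\ref{th:duality} (Duality)}
\begin{proof}
With $W=V_\theta^{-1}$ we have
\begin{equation}\label{eq:gain}
\gain(\delta,\pi)=E\big[2\delta(D)^\top W\pi v-\|\delta(D)\|_W^2\big].
\end{equation}
The posterior mean $\delta_\nu$ maximizes $\int\gain(\delta,\pi)\,d\nu$, and the maximum is $\Phi(\nu):=E_\nu\|\delta_\nu(D)\|_W^2$. Thus $J\le\inf_\nu\Phi(\nu)$.

For bounded $\delta$ the gain is continuous in $\pi$. So $\Phi$ is weakly lower semicontinuous and has a minimizer $\nu$. Fix $\pi\in\Pi$, and let $\nu_t$ mix $\nu$ with the point mass at $\pi$, with weights $1-t$ and $t$. Then
\[
\Phi(\nu)\le\Phi(\nu_t)\le(1-t)\Phi(\nu)+t\gain(\delta_{\nu_t},\pi),
\]
so $\gain(\delta_{\nu_t},\pi)\ge\Phi(\nu)$. As $t\downarrow0$, the learners $\delta_{\nu_t}$ converge to $\delta_\nu$ pointwise and boundedly. Hence $\gain(\delta_\nu,\pi)\ge\Phi(\nu)$ for every $\pi\in\Pi$.
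\end{proof}

From now on, optimal learners are these posterior means. For unit $v$ they are bounded by $B$.

\begin{lemma}\label{lem:basic}
For $\tau$ in a compact subset of $(0,\infty)$ the following hold.
\begin{enumerate}
\item[(i)] $\Phi(\nu)$ and $J$ are nonincreasing in $V_\theta$ and in $\Lambda_\theta$. Moreover $J_\tau\ge(\tau'/\tau)J_{\tau'}$ for $\tau\le\tau'$.
\item[(ii)] $\sqrt{J_\tau(v;\Pi,\theta)}$ is $CB$-Lipschitz in $v$.
\item[(iii)] Let $\|v\|=1$ and $\|\delta\|\le B$. Moving $\pi$ or the mean of $D$ by $\eta$ changes the right side of \eqref{eq:gain} by at most $CB^2\eta$. Moving $\Pi$ by Hausdorff distance $\eta$ changes $J_\tau$ by at most $CB^2\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A larger $\Lambda_\theta$ corresponds to adding independent noise to $D$, so Jensen's inequality applies. The dependence on $V_\theta$ is explicit and homogeneous of degree $-1$.

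(ii) By duality, $\sqrt{J_\tau}$ is an infimum of seminorms bounded by $CB\|v\|$.

(iii) The integrand in \eqref{eq:gain} is bounded by $CB^2$ and is $CB$-Lipschitz in $\pi$. A shift of size $\eta$ changes the law of $D$ by at most $C\eta$ in total variation. Apply this to the optimal learners of both classes.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower} (Lower Bound)}
\begin{proof}
Let $\nu$ be a minimizing prior for $J_{1-\eps}(v;\Pi,\theta_0)$. Draw $\pi_0\sim\nu$, and put $\theta_s=\theta_0+sv$ and $\pi_s=L_{\theta_s}\pi_0$. Rescaling time in \eqref{eq:transport} gives
\begin{equation}\label{eq:ray}
\dot\pi_s=\Gamma_{\theta_s}(\pi_sv).
\end{equation}
Multiplying by $v$ shows that $\pi_sv$ solves a closed linear equation. Thus $\pi_sv=Q_s\pi_0v$ for a deterministic matrix $Q_s$ within $C|s|$ of the identity in operator norm.

Consider the law of $(y,G)$ under $(\theta_s,\pi_s)$, averaged over $\pi_0$. It is a Gaussian mixture over a compact set and is smooth in $s$. We compute its Fisher information at a point $s_0$ in the coordinates $(g_b,D_b)$ with $b=\theta_{s_0}$. By \eqref{eq:means}, their conditional means are
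\[
(s-s_0)\pi_sv\qquad\text{and}\qquad \pi_s-(s-s_0)\Gamma_b(\pi_sv).
\]
By \eqref{eq:ray}, the derivatives of these means at $s_0$ are $\pi_{s_0}v$ and $0$. At $s=s_0$, the vector $g_b\sim N(0,V_b)$ is independent of $(\pi_0,D_b)$. The score of the mixture is therefore $g_b^\top V_b^{-1}E[\pi_{s_0}v\mid D_b]$, and the information is
\[
E\big\|Q_{s_0}E[\pi_0v\mid D_b]\big\|^2_{V_b^{-1}}.
\]
Given $\pi_0$, the statistic $L_b^{-1}D_b$ is Gaussian with mean $\pi_0$. If $h_0$ is small enough, its covariance is at least $(1-\eps)\Lambda_{\theta_0}$, and $Q_{s_0}^\top V_b^{-1}Q_{s_0}\preceq((1-\eps)V_{\theta_0})^{-1}$. By Lemma~\ref{lem:basic}(i), the information is at most $J_{1-\eps}(v;\Pi,\theta_0)$.

Since $\gamma=c^\top\theta_0+s\,c^\top v$, the van Trees inequality gives the claim for the mixtures. The maximal risk is at least the risk under any mixture.
\end{proof}

\subsection{Proof of Theorem~\ref{th:upper} (Attainability)}
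Since $J_*\le CB^2$, the hypothesis implies $J_*\to\infty$ and $B\to\infty$. Choose $r_0$ so small that, for $\|t-b\|\le r_0$, the map $A_{b,t}$ is within $1/2$ of the identity and
\[
\Var(A_{b,t}^{-1}D_b')\preceq(1+3\eps/8)\Lambda_t,\qquad (1+\eps/4)V_b\preceq(1+\eps/2)V_t .
\]
Step 2 is then well defined. Moreover,
\begin{equation}\label{eq:unit}
(1+\eps/4)\,u^\top V_bu\le1\qquad\text{for all $u$ in the convex hull of }\pm\mathcal U_b.
\end{equation}
Put $\rho^2=(1+3\eps/8)/(1+\eps/2)$ and $K=1+6p/(1-\rho)$. Let $(\theta,\pi)$ be the true parameter, and write $\bar J(v)=J_{1+2\eps/3}(v;\Pi_\theta,\theta)$. Then $\bar J(v)\ge J_*$ for unit $v$.

\begin{lemma}[The List Contains Good Instruments]\label{lem:list}
Uniformly over deterministic $b$ with $\|b-\theta\|\le r_0/2$, w.p.a.1
\[
\max_{u\in\mathcal U_b}|u^\top\pi v|\ge\sqrt{\bar J(v)}-C\qquad\text{for all unit vectors }v.
\]
\end{lemma}
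\begin{proof}
Let $t\in\mathcal T$ be nearest to $\theta$, and fix $v\in\mathcal V$. For large $B$ the pair $(t,v)$ is used in Step 2. Each of its copies has law $N(\tilde\pi,(1+\eps/2)\Lambda_t)$ with $\tilde\pi=A_{b,t}^{-1}A_{b,\theta}\pi$. Because $\|t-\theta\|\le B^{-3}$, both $\pi$ and $\tilde\pi$ are within $CB^{-2}$ of one point of $\Pi_t$.

Let $\delta$ be the output for one copy and $u$ the resulting instrument. Maximizing over the scale of $\delta$ shows that $(u^\top\pi v)^2\ge2\delta^\top W\pi v-\|\delta\|_W^2$. Parts (iii), (i) and again (iii) of Lemma~\ref{lem:basic} now give
\[
E(u^\top\pi v)^2\ge J_{1+\eps/2}(v;\Pi_t,t)-C\ge J_{1+2\eps/3}(v;\Pi_t,\theta)-C\ge\bar J(v)-C.
\]
Call a copy \emph{good} if $(u^\top\pi v)^2\ge E(u^\top\pi v)^2-1$. Since $0\le(u^\top\pi v)^2\le CB^2$, a copy is good with probability at least $1/(CB^2)$. For large $B$ this exceeds $q:=B^{-3p}$.

The copies are conditionally independent given the variable from which they are made. Standardize this variable to $N'$ and one copy to $N$. Then $\Cov(N,N')=\rho\,\Id$. Let $S$ be the set of good values of $N$, and let
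\[
S'=\big\{x:P(N\in S\mid N'=x)<q^{2/(1-\rho)}\big\}.
\]
By construction $P(N\in S,N'\in S')<q^{2/(1-\rho)}$. Hence \eqref{eq:reverse} forces $P(N'\in S')<q$. If $N'\notin S'$, each copy is good with conditional probability at least $B^{1-K}$, so all copies fail with probability at most $e^{-B}$.

As $|\mathcal V|\le CB^{3(p-1)}$, we have $|\mathcal V|(q+e^{-B})\to0$. This proves the inequality for all $v\in\mathcal V$. Both sides are $CB$-Lipschitz in $v$, so it extends to the sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $b$ be the point of the shifted grid nearest to $\theta$. It is independent of the data, and $\|b-\theta\|\le CJ_*^{-1/4}$.

\emph{Validation error.} The lists $\mathcal U_b$ and $\mathcal U_t$, $t\in\mathcal T$, contain at most $B^C$ vectors in total. These vectors have bounded norm and are independent of $(y'',G'')$. By a Gaussian union bound, w.p.a.1 all of them satisfy
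\begin{equation}\label{eq:validation}
|u^\top(y''-\pi\theta)|+\|(G''-\pi)^\top u\|\le e_B:=C\sqrt{\log B}.
\end{equation}
The bound extends to their symmetric convex hull. By hypothesis $e_B=o(J_*^{1/4})$.

\emph{The pilot.} By \eqref{eq:validation}, the criterion in Step 3 is at most $Ce_B$ at $\theta$, and hence also at $\tilde\theta$. A second use of \eqref{eq:validation} gives $\max_u|u^\top\pi(\tilde\theta-\theta)|\le Ce_B$. Apply Lemma~\ref{lem:list} at the point of $\mathcal T$ nearest to $\theta$. It follows that $\|\tilde\theta-\theta\|\le Ce_BJ_*^{-1/2}$ w.p.a.1. The probability that $\theta$ lies this close to the boundary of its grid cell is $O(e_BJ_*^{-1/4})=o(1)$. Thus $\hat b=b$ w.p.a.1, and it suffices to analyze Step 4 with $b$ in place of $\hat b$.

\emph{The standard error.} Consider the compact convex set of vectors $(G'')^\top u$, with $u$ in the convex hull of $\pm\mathcal U_b$. By Lemma~\ref{lem:list}, \eqref{eq:validation} and Lemma~\ref{lem:basic}(i), w.p.a.1 its support function at every unit $v$ is at least
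\[
\sqrt{\bar J(v)}-C-e_B=(1-o(1))\sqrt{\bar J(v)}\ \ge\ \sqrt{J_{1+\eps}(v;\Pi_\theta,\theta)}\ \ge\ \frac{|c^\top v|}{\sqrt{\Xi_{1+\eps}(\Pi_\theta,\theta)}}.
\]
The set therefore contains $c/\sqrt{\Xi_{1+\eps}(\Pi_\theta,\theta)}$. Hence $\hat\sigma^2=\ell^{-2}\le\Xi_{1+\eps}(\Pi_\theta,\theta)$.

\emph{Normality.} Write $g_b'=\pi(\theta-b)+\xi$. Since $\ell c=(G'')^\top u$,
\[
\ell(\hat\gamma-\gamma)=u^\top(\pi-G'')(\theta-b)+\big(u^\top\xi+\zeta_0\big).
\]
The first term is at most $Ce_BJ_*^{-1/4}=o(1)$ in absolute value w.p.a.1. Given $b$, the vector $u$ depends only on $D_b'$, on $G''$ and on the noise of Step 2. All of these are independent of $\xi\sim N(0,(1+\eps/4)V_b)$. By \eqref{eq:unit} and the choice of $\zeta_0$, the second term is exactly standard normal.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cmr} (Asymptotic Normality)}
\begin{proof}
We turn the sample into an observation that is close in total variation to the normal model with a known covariance. Fix a small $\eta>0$, depending only on $\eps$. Split the sample into two parts of size $\lfloor\eta n\rfloor$ and a main part of size $n_1$. Let $\mu=\vect(\pi\theta,\pi)$.

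Compute $\hat\Sigma$ from the first part, clip its eigenvalues to $[1/C_0,C_0]$, and condition on it. Define
\[
\xi=\hat\Sigma(Z)^{-1}X\otimes\phi(Z),\qquad A=E[\hat\Sigma^{-1}\otimes\phi\phi^\top],\qquad S=\Var(\xi).
\]
Then $E\|\xi\|^4\le Cm^2$ and $\|\sqrt n\,E\xi-A\mu\|=o(1)$. The last bound allows for the $L^2$ deviation in the statement, by the Cauchy--Schwarz inequality and a). Also $E\|E[\xi\mid Z]\|^2\le CmB^2/n\to0$. By d), both $A$ and $S$ equal $\Omega^{-1}+o_p(1)$ in operator norm.

Let $\hat A$ and $\hat S$ be the sample versions from the second part. Bounding second moments gives
\begin{equation}\label{eq:plugin}
\|\hat A-A\|+\|\hat S-S\|=O_p(m/\sqrt n),\qquad \|(\hat A-A)\mu\|=O_p\big(B\sqrt{m/n}\big).
\end{equation}
For the last bound we used $E\|(\hat\Sigma^{-1}\otimes\phi\phi^\top)\mu\|^2\le CmB^2$. Both errors vanish by c). Condition on the second part as well, on the event that the eigenvalues of $\hat A$ and $\hat S$ lie in $[1/C,C]$.

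From the main part form $U=n_1^{-1/2}\sum_i\xi_i+\zeta$, with independent $\zeta\sim N(0,\eta\hat S)$. Let $f$ be measurable with values in $[0,1]$. Differentiating the Gaussian density shows that $x\mapsto Ef(x+\zeta)$ has third derivative at most $C\|h\|^3$ in any direction $h$. Replace the $\xi_i$ one at a time by Gaussian vectors with the same mean and covariance. By Taylor's theorem, $Ef(U)$ changes by at most $Cm^{3/2}/\sqrt n=o(1)$ in total. So $U$ is within $o(1)$ of $N(\sqrt{n_1}E\xi,S+\eta\hat S)$ in total variation.

For Gaussian laws with covariance eigenvalues in $[1/C,C]$, the total variation distance is at most $C$ times the sum of the distance between the means and the Frobenius distance between the covariances. By \eqref{eq:plugin}, the conditional law of $\sqrt{n/n_1}\,\hat A^{-1}U$ is therefore within $o_p(1)$ of
\[
N(\mu,\hat\Omega),\qquad \hat\Omega=(1+\eta)\frac{n}{n_1}\hat A^{-1}\hat S\hat A^{-1}.
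\]
We may round $\hat\Omega$ to a rational matrix at cost $o(1)$, so that all later choices are measurable. For small $\eta$ we have $(1+\eta)\hat\Omega\preceq(1+\eps)\Omega$ w.p.a.1. Apply Theorem~\ref{th:upper} with covariance $\hat\Omega$ and with $\eta$ in place of $\eps$. Lemma~\ref{lem:basic}(i) verifies its growth condition and shows that its variance bound is at most $\Xi_{1+\eps}(\Pi_\theta,\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main} (Efficiency)}
\begin{proof}
\emph{Part (i) in the normal model.} Let the unit vector $v$ attain $\Xi_{1-\eps}(\Pi,\theta_0)$. Put $F=J_{1-\eps}(v;\Pi,\theta_0)\ge\underline J$ and $h^2=M/(4F)$. Eventually $h\le\min(r,h_0)$. On the family in Theorem~\ref{th:lower}, the target ranges over an interval of length $2h|c^\top v|$. Project the estimator onto this interval. Its error does not increase, and its squared error divided by $\Xi_{1-\eps}$ is at most $4h^2F=M$. By Theorem~\ref{th:lower}, the maximal truncated risk is at least
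\[
\frac{F}{F+10/h^2}=\frac{1}{1+40/M}.
\]

\emph{Part (i) in the CMR model.} Restrict to Gaussian errors. Given $Z_1,\dots,Z_n$, the scaled generalized least squares estimator is sufficient. It follows \eqref{eq:normal} with the sample version $\Omega_n$ of \eqref{eq:omega}, and $\|\Omega_n^{-1}-\Omega^{-1}\|=O_p(m/\sqrt n)$.

Define $\eta$ by $(1-\eta)^2=1-\eps$. The event $\Omega_n\succeq(1-\eta)\Omega$ has probability tending to one and does not depend on the parameter. Conditionally on this event, the whole sample can be simulated from the normal model with covariance $(1-\eta)\Omega$, without knowing the parameter. The preceding argument applies to the resulting randomized estimator, with Theorem~\ref{th:lower} used for this covariance and with $\eta$ in place of $\eps$.

\emph{Part (ii).} Let $\tau=1+\eps/2$. By Theorems~\ref{th:upper} and~\ref{th:cmr}, applied with $\eps/2$ and $\Pi_\theta=L_\theta\Pi$, it suffices to show that eventually
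\begin{equation}\label{eq:compare}
J_\tau(v;L_\theta\Pi,\theta)\ge J_{1+\eps}(v;\Pi,\theta_0)\qquad\text{for all }\|\theta-\theta_0\|\le r,\ \|v\|=1.
\end{equation}
Assumption d) is trivial here because $\Sigma$ is the same throughout $\mathcal P_n$.

Take any prior on $\Pi$. Let $D\sim N(L_\theta\pi,\tau\Lambda_\theta)$ and $\bar\pi=E[\pi\mid D]$. Eventually the conditional covariance of $L_\theta^{-1}D$ is at most $(1+\eps)\Lambda_{\theta_0}$. By Theorem~\ref{th:duality} and Lemma~\ref{lem:basic}(i),
\[
E\|\bar\pi v\|^2_{V_{\theta_0}^{-1}}\ge(1+\eps)J_{1+\eps}(v;\Pi,\theta_0).
\]
The posterior mean of $(L_\theta\pi)v$ is $(L_\theta\bar\pi)v$, which differs from $\bar\pi v$ by at most $Cr\|\bar\pi\|$. For $p=1$ this equals $Cr\|\bar\pi v\|$. For $p>1$ it is at most $CrB=o(\underline J^{1/2})$. In both cases, uniformly in the prior,
\[
E\|(L_\theta\bar\pi)v\|^2_{(\tau V_\theta)^{-1}}\ge(1-o(1))\frac{1+\eps}{\tau}J_{1+\eps}(v;\Pi,\theta_0).
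\]
Minimizing over priors gives \eqref{eq:compare}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:nonlinear}}
\begin{proof}
Choose $\Delta\to0$ with $r=o(\Delta)$ and $H\Delta^2\to0$. Round the pilot to a randomly shifted grid of spacing $\Delta$. As before, w.p.a.1 the result is the grid point $b$ nearest to $\theta$, which is independent of the data. The vector $X_b$ satisfies \eqref{eq:cmr} with parameter $\theta-b$, up to an $L^2$ error $O(H\Delta^2n^{-1/2})=o(n^{-1/2})$. Apply Theorem~\ref{th:cmr} with $\eps/2$ on the ball of radius $\sqrt p\,\Delta$, and add $c^\top b$ to the estimate. The matrices $V$ and $\Lambda$ of this problem are within $O(\Delta)$ in operator norm of those of $X_\theta$ at parameter $0$. Lemma~\ref{lem:basic}(i) gives the growth condition and the stated bound.
\end{proof}

\subsection{Proofs of the Explicit Bounds}
We use the following consequence of Theorem~\ref{th:duality} for $p=1$. Let $\Pi'\subseteq\{\|\pi\|^2\le CI\}$. Let $\nu$ be a prior on $\R^m$ with $E_\nu\|\pi\|^4\le CI^2$ and $\nu(\Pi')\ge1-\beta$. Then
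\begin{equation}\label{eq:prior}
(1-\beta)J(1;\Pi',\theta_0)\le\Phi(\nu)+CI\sqrt\beta .
\end{equation}
Indeed, the optimal learner for $\Pi'$ has squared norm at most $CI$, so its gain is at least $-C(I+\|\pi\|^2)$ everywhere. Its average gain under $\nu$ is at most $\Phi(\nu)$. The Cauchy--Schwarz inequality on the complement of $\Pi'$ gives \eqref{eq:prior}.

For each corollary we prove two claims.
\begin{enumerate}
\item[(A)] $J(1;\Pi,\theta_0)\ge J_0$.
\item[(B)] For every small $\eta>0$ there is a class $\Pi'$ such that eventually $L_\theta\Pi'\subseteq\Pi$ for $|\theta-\theta_0|\le r$, and $J(1;\Pi',\theta_0)\le(1+O(\eta)+o(1))J_0$.
\end{enumerate}
The same calculations apply with $\tau\Omega$ in place of $\Omega$, and this changes $J_0$ by a factor $1+O(|\tau-1|)$. Claim (A), Lemma~\ref{lem:basic}(i) and Theorems~\ref{th:upper} and~\ref{th:cmr} then give the upper bound. Claim (B) and the proof of Theorem~\ref{th:main}(i), applied to $\Pi'$ with $h$ of order $\sqrt{M/J_0}$, give the lower bound.

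\begin{proof}[Proof of Corollary~\ref{cor:free}]
Write $V=V_{\theta_0}$ and $\Lambda=\Lambda_{\theta_0}$. The learner $\delta(D)=qD$ has gain $(2q-q^2)\|\pi\|^2_{V^{-1}}-q^2w$. Taking $q=I/(I+w)$ proves (A).

For (B) let $\Pi'=\{(1+\eta)I\le\|\pi\|^2_{V^{-1}}\le(1+3\eta)I\}$. The inclusion holds because $L_\theta=\Id+O(r)$. Take $\nu=N(0,\kappa\Lambda)$ with $\kappa=(1+2\eta)I/w$. The eigenvalues of $V^{-1}\Lambda$ lie in $[1/C,C]$, so Bernstein's inequality for weighted chi-squared sums gives $\beta\le2e^{-\eta^2m/C}$. The posterior mean is $\kappa D/(1+\kappa)$, and hence
\[
\Phi(\nu)=\frac{\kappa^2w}{1+\kappa}\le(1+2\eta)^2J_0 .
\]
Finally $I\sqrt\beta/J_0\le(1+Cm)\sqrt\beta\to0$, so \eqref{eq:prior} proves (B).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rkhs}]
Constants may now depend on $a$. Let $f$ be the convex objective in \eqref{eq:program}, let $x^*$ be its minimizer, and put $q_j=x_j^*/(x_j^*+\lambda)$. Then $\sum_jx_j^*=I$ and $\partial_jf(x^*)=2q_j-q_j^2$. The Karush--Kuhn--Tucker conditions read $2q_j-q_j^2=(\kappa_1-\kappa_2j^{2a})_+$. This gives the stated filter and shows that $x^*$ is nonincreasing.

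With $x_j=\pi_j^2$, the gain of the filter is
\[
\sum_j\big[(2q_j-q_j^2)x_j-\lambda q_j^2\big]=f(x^*)+\nabla f(x^*)^\top(x-x^*).
\]
By optimality of $x^*$ this is at least $J_0$ for every feasible $x$, which proves (A).

Next we find the order of $J_0$. A feasible $x$ has mass at most $I/2$ beyond the index $2^{1/(2a)}d$. Jensen's inequality on the remaining coordinates gives $J_0\ge I^2/(C(I+d))$. Conversely, let $x^\circ$ spread mass $2I$ evenly over the first $\lfloor4^{-1/(2a)}d\rfloor$ coordinates. Then $\sum_jj^{2a}x_j^\circ\le R^2/2$ and $f(x^\circ)\le CI^2/(I+d)$. Hence $J_0\asymp f(x^\circ)\asymp I^2/(I+d)$.

For (B) put $x=(1-2\eta)x^*+2\eta x^\circ$. Then
\[
\sum_jx_j=(1+2\eta)I,\qquad \sum_jj^{2a}x_j\le(1-\eta)R^2,\qquad f(x)\le(1+O(\eta))J_0 .
\]
Since $x$ is nonincreasing, $x_j\le CI/j$ and $j^{2a}x_j\le CR^2/j$. Let
\[
\Pi'=\Big\{(1+\eta)I\le\|\pi\|^2\le(1+3\eta)I,\ \sum_jj^{2a}\pi_j^2\le(1-\eta/2)R^2\Big\}.
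\]
Here $L_\theta$ is a scalar $1+O(r)$, so the inclusion holds.

Put $k=\lceil J_0^{2/3}\rceil$. Under $\nu$, let $\pi_j=\sqrt{x_j}$ for $j\le k$, and let $\pi_j\sim N(0,x_j)$ independently for $j>k$. The random terms of the two sums defining $\Pi'$ have weights at most $CI/k$ and $CR^2/k$. Bernstein's inequality gives $\beta\le4e^{-\eta^2k/C}$. Since $k/\log I\to\infty$, we have $I\sqrt\beta\to0$. Finally,
\[
\Phi(\nu)=\sum_{j\le k}x_j+\sum_{j>k}\frac{x_j^2}{x_j+\lambda}\le f(x)+\lambda k\le(1+O(\eta)+o(1))J_0,
\]
and \eqref{eq:prior} proves (B).
\end{proof}

\end{document}
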